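\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vf}{\mathit{vf}}
\newcommand{\ct}{\mathit{ct}}
\newcommand{\ts}{\mathit{ts}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Crule}{\textsf{C-rule}}
\newcommand{\Vrule}{\textsf{V-rule}}
\newcommand{\CVrules}{\textsf{CV-rules}}

\title{Explicit Transaction Ordering Is Complete\\ for Local Concurrency Control Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
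Hoshino et al.\ verify a concurrency control protocol by finding, by hand, a transaction order that satisfies two per-read conditions, the CV-rules. We show that every sound \emph{local} protocol has such an order, that the order is a function of the protocol's own metadata, and that it has a fixed form. A protocol labels each transaction with a mode and $k$ timestamps. It is local if it uses timestamps only through comparisons, and if executions on disjoint data items can be merged whenever their labels agree. We prove that a local protocol guarantees serializability if and only if all its executions satisfy CV-rules under one lexicographic key made of constants and signed timestamps. This determines all maximal sound local protocols.

For protocols specified by per-read circuits over modes and comparisons, soundness is NEXPTIME-complete, with no bound on the number of transactions or data items, although a smallest counterexample can have tower size in $k$. Completeness and decidability extend to certifiers that compare the endpoints of regular sets of dependency paths, such as SSN; there we also synthesize the metadata. Finally, we consider sound local schedulers that process a batch online and fix each label at commit. We determine their optimal limiting commit rate for large transactions with uniformly random accesses, and show that in the worst case they commit, in expectation, only $O(\log^2 n)$ of $n$ jointly serializable transactions.
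\end{abstract}

\section{Introduction}
\label{sec:introduction}

A concurrency control protocol is \emph{sound} if all its executions are serializable. Protocols meant for many cores or many machines try to achieve this without a global dependency graph. They attach a few timestamps and flags to each transaction and compare these values at the data items that transactions share. The resulting commit conditions are cheap to test, but their soundness can be far from evident.

Hoshino et al.~\cite{CV} verify such a protocol by exhibiting its transaction order and checking two conditions at each read, \Crule{} and \Vrule{}. For the Serial Safety Net (SSN)~\cite{SSN} they found the lexicographic order $(\pi,-\ct)$, and for Aria~\cite{Aria} an order that reverses part of each batch. Each order needed a separate insight. Their equivalence theorem supplies an order for each serializable history, but that order may depend on the entire history. It leaves open whether a sound protocol has \emph{one rule} that orders all its executions, and how to find the rule. They also call for protocols with more scheduling power at low overhead, and for an analysis of commit rates.

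We address these questions for \emph{local} protocols. Such a protocol labels each transaction with a mode and $k$ timestamps, uses the timestamps only through comparisons, and allows consistently labelled executions on disjoint data items to be merged. Any comparison-based condition that is imposed on each data item separately defines a local protocol. We show that a sound local protocol always obeys the version selection rule of Multi-Version Timestamp Ordering (MVTO), with the timestamp replaced by a lexicographic key computed from the label. The orders found for SSN and Aria are two instances of this form.

Our contributions are the following.
\begin{itemize}
\item \textbf{Completeness.} A local protocol is sound if and only if one lexicographic key satisfies \CVrules{} in all its executions (Theorem~\ref{thm:main}). The maximal sound local protocols are exactly those defined by injective keys (Corollary~\ref{cor:maximal}).

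\item \textbf{Decidability.} For protocols given by per-read circuits, soundness is NEXPTIME-complete and a key can be computed (Theorem~\ref{thm:decide}). No version order is supplied, and transactions, data items and timestamp values are unbounded. A smallest counterexample can have tower size (Theorem~\ref{thm:tower}). Adding timestamp increments, or globally unique identifiers that labels may refer to, makes the problem undecidable (Theorem~\ref{thm:limits}).

\item \textbf{Protocol verification.} For certifiers that prohibit regular sets of dependency paths or require a strict inequality between their endpoints, we decide soundness and synthesize both metadata and order (Theorem~\ref{thm:path}). We also show that $(\pi,-\ct)$ is the only order on SSN's labels that works (Proposition~\ref{prop:ssn}).

\item \textbf{Commit rate.} For sound local schedulers that process a batch online and fix labels at commit, we determine the optimal limiting commit rate for large uniformly random transactions (Theorem~\ref{thm:rate}). Even with randomization, such a scheduler commits only $O(\log^2 n)$ transactions in expectation on some serializable batch of size $n$ (Theorem~\ref{thm:worst}).
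\end{itemize}

The completeness proof first merges executions to show that one order on \emph{labels} serves all of them. It then applies two known ideas: the Ramsey argument for invariant solutions of infinite constraint systems~\cite{KKOT}, and the lexicographic form of canonical orders~\cite{NPRV,Reiher}. We prove the versions that we need. Unlike those of~\cite{CV}, our proofs are not mechanized.

Section~\ref{sec:background} recalls histories and \CVrules{}. Section~\ref{sec:local} proves completeness, and Section~\ref{sec:decide} treats decidability. Section~\ref{sec:verification} applies both to certifiers, and Section~\ref{sec:rate} analyzes commit rates. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} closes with open questions.

\section{Background}
\label{sec:background}

We use the model of~\cite{CV}, which goes back to~\cite{BG83}.

\subsection{Multi-Version Histories}

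A \emph{history} has a finite set $D$ of data items and a finite set $T$ of transactions, each with a read set and a write set. An additional transaction $t_0\notin T$ writes every item. If $v\in T$ reads $x$, the \emph{version function} names its source $\vf(x,v)\in T\cup\{t_0\}$, a writer of $x$ other than $v$. A \emph{serial order} is a linear order on $T\cup\{t_0\}$, beginning with $t_0$, in which the source of every read is the last writer of that item before the reader. A history is \emph{serializable} if it has a serial order.

\subsection{\CVrules{}}

If $\vf(x,v)=u$, we call $(u,v)$ a \emph{read pair}. If moreover $w\in T\setminus\{u,v\}$ writes $x$, we call $(u,v,w)$ a \emph{read triple}. A strict partial order $\prec$ on $T\cup\{t_0\}$ with least element $t_0$ satisfies
\begin{itemize}
\item \Crule{} if $u\prec v$ for every read pair $(u,v)$;
\item \Vrule{} if $w\prec u$ or $v\prec w$ for every read triple $(u,v,w)$.
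\end{itemize}
We omit the competing writer $w=t_0$, for which \Vrule{} always holds.

\begin{theorem}[\cite{CV}]
\label{thm:cv}
Every serial order satisfies both rules. Conversely, a history is serializable if some such partial order satisfies both rules.
\end{theorem}

\section{Local Protocols}
\label{sec:local}

In this section we define local protocols and lexicographic keys, and prove that keys suffice to verify every sound local protocol.

\subsection{Definition}

\subsubsection{Labels}

Fix a countable set $Q$ of \emph{modes} and an integer $k\ge0$. A \emph{label} is an element $\lambda=(q;a_1,\dots,a_k)$ of $\Lambda=Q\times\Q^k$. We call $a_i=a_i(\lambda)$ its \emph{timestamps}. A \emph{labelled history} gives a label to each transaction in $T$, and a special symbol $\bot$ to $t_0$. Two transactions may have the same label.

The group $G$ of increasing bijections of $\Q$ acts on labels through their timestamps. Two tuples of labels have the same \emph{type} if they agree on all modes and on the outcomes of all comparisons between their timestamps. Equivalently, some $g\in G$ maps one tuple to the other.

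\subsubsection{Locality}

\begin{definition}[Local Protocol]
\label{def:local}
A \emph{protocol} is a class of labelled histories, its \emph{executions}, closed under renaming of data items and of the transactions in $T$. It is \emph{sound} if every execution is serializable. It is \emph{local} if it has both of the following properties.
\begin{itemize}
\item \textbf{Compositional}: if two executions have disjoint sets of data items and give equal labels to their common transactions, then their union is an execution. In the union, a common transaction performs its operations from both.
\item \textbf{Comparison-based}: applying any $g\in G$ to all labels of an execution yields an execution.
\end{itemize}
\end{definition}

A protocol is compositional whenever it constrains only single labels and the restrictions of the history to single data items. The constraint on an item may involve all transactions that access it, and need not even be computable. For $k=0$ the second property is vacuous, so every compositional protocol with countably many labels is local once its labels are regarded as modes.

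\begin{example}
\label{ex:local}
In MVTO the label is one timestamp, and version selection is a condition on each item. In Two-Phase Locking the label is the lock point. The condition on an item is that its accessors can be given lock intervals that contain their lock points, are disjoint when they conflict, and produce the version function. In Aria the timestamps are the batch number and the identifier $\mathit{atid}$, and the mode is one bit. The bit must be set if the transaction reads an item written earlier in its batch, and clear if it writes an item read earlier in its batch. SSN is treated in Section~\ref{sec:ssn}.
\end{example}

In these models we require distinct timestamps only among the accessors of a common item, since global uniqueness is not compositional. Sections~\ref{sec:limits} and~\ref{sec:path} return to this point. The global consistency assumption of SnapChain~\cite{CV} is not compositional either.

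\subsubsection{Lexicographic Keys}

\begin{definition}[Key]
\label{def:key}
A \emph{key} $\kappa$ attaches to each type of label a list of rational constants $c_0,\dots,c_k$, signs $s_1,\dots,s_k\in\{-1,1\}$ and indices $i_1,\dots,i_k$. The lists obey the \emph{sign condition}: two lists that agree on $c_0,\dots,c_{j-1}$ agree on $s_j$. For a label $\lambda$, the list of its type defines
\[
\kappa(\lambda)=(c_0,\ s_1a_{i_1},\ c_1,\ \dots,\ s_ka_{i_k},\ c_k).
\]
In a labelled history, $u\prec_\kappa v$ means that the label of $u$ has a lexicographically smaller key than that of $v$. We put $t_0$ first, and leave transactions with equal keys incomparable.
\end{definition}

By the sign condition, two timestamps are only ever compared under the same sign. Hence the comparison of keys is invariant under $G$.

\begin{example}
We omit constants that do not depend on the type. The order of~\cite{CV} for SSN is the key $(\pi,-\ct)$. Their order for Aria is the key $(\mathit{batch},0,-\mathit{atid})$ for transactions with a read-after-write dependency, and $(\mathit{batch},1,\mathit{atid})$ for the others.
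\end{example}

\subsection{Main Theorem: Completeness of Explicit Ordering}

\begin{theorem}[Completeness]
\label{thm:main}
A local protocol is sound if and only if there is a key $\kappa$ such that every execution satisfies \CVrules{} under $\prec_\kappa$. The key can be chosen injective on $\Lambda$.
\end{theorem}

Sufficiency is Theorem~\ref{thm:cv}. For necessity we transfer the two rules from transactions to labels. The \emph{signature} of a protocol consists of the label pairs of all read pairs and the label triples of all read triples, over all executions. Let $<$ be a strict partial order on a set $F\subseteq\Lambda$, extended by making $\bot$ least. We call it \emph{admissible} if, for the tuples of the signature with entries in $F\cup\{\bot\}$,
\[
\lambda<\mu\ \text{ for each pair }(\lambda,\mu),
\qquad
\nu<\lambda\ \text{ or }\ \mu<\nu\ \text{ for each triple }(\lambda,\mu,\nu).
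\]
An execution whose labels lie in $F$ then satisfies \CVrules{} when its transactions are ordered by their labels. We construct an admissible order on $\Lambda$ and show that a key induces it.

\subsubsection{Merging Executions}

\begin{lemma}
\label{lem:finite}
For a sound compositional protocol, every finite $F\subseteq\Lambda$ has an admissible linear order.
\end{lemma}

\begin{proof}
We first show that the entries of each tuple in the signature are distinct. Suppose that two transactions of a read pair $(u,v)$ or read triple $(u,v,w)$ have the same label. Copy the execution onto fresh data items, exchanging the names of these two transactions and keeping all other names. The union of the execution and its copy is an execution, so it has a serial order $\prec$.
\begin{itemize}
\item If $u,v$ were exchanged, \Crule{} gives $u\prec v\prec u$.
\item If $u,w$ were exchanged, \Crule{} puts both before $v$, so \Vrule{} gives $w\prec u\prec w$.
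\item If $v,w$ were exchanged, \Crule{} puts both after $u$, so \Vrule{} gives $v\prec w\prec v$.
\end{itemize}
Each case is impossible.

Now reserve one transaction name $t_\lambda$ for each $\lambda\in F$, and put $t_\bot=t_0$. For each tuple of the signature over $F\cup\{\bot\}$, choose an execution in which it occurs. Give the two or three transactions of that occurrence the reserved names of their labels, which is possible because the labels are distinct. Give fresh names to all other transactions in $T$ and to all data items. The union of these finitely many executions is an execution. By Theorem~\ref{thm:cv}, its serial order, restricted to the names $t_\lambda$, is admissible. Labels that occur in no tuple can be placed anywhere.
\end{proof}

\subsubsection{Making the Order Invariant}

The next argument follows~\cite{KKOT}, with Ramsey's theorem in place of topological dynamics.

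\begin{lemma}
\label{lem:invariant}
For a sound local protocol, $\Lambda$ has an admissible linear order that is invariant under $G$.
\end{lemma}

\begin{proof}
Suppose first that $Q$ is finite. For $k=0$ the claim is Lemma~\ref{lem:finite}. Otherwise write $\Lambda[A]=Q\times A^k$, and take an admissible linear order on $\Lambda[\{1,\dots,N\}]$. For each $j\le2k$, colour every $j$-element set $A\subseteq\{1,\dots,N\}$ by the order on $\Lambda[A]$, transported to $\Lambda[\{1,\dots,j\}]$ by the increasing bijection. The number of colours does not depend on $N$. For large $N$, Ramsey's theorem gives a set $M$ of size $3k$ on which all these colourings are constant. The order of two labels in $\Lambda[M]$ then depends only on the type of the pair.

Order any two labels of $\Lambda$ as pairs of the same type are ordered in $\Lambda[M]$. This relation is $G$-invariant. Any three labels can be moved into $\Lambda[M]$ by one element of $G$, and the signature is $G$-invariant. So the relation is an admissible linear order.

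If $Q$ is infinite, write it as an increasing union of finite sets $Q_n$. Each $Q_n\times\Q^k$ has an invariant admissible linear order, by the argument above. It has only finitely many, since it has finitely many types of pairs. K\H{o}nig's lemma gives a sequence of these orders in which each extends the previous one, and we take its union.
\end{proof}

\subsubsection{From an Invariant Order to a Key}

Fix a $G$-invariant linear order $<$ on $\Lambda$. For finite $S\subset\Q$, let $G_S$ be the subgroup that fixes each point of $S$.

\begin{lemma}
\label{lem:dominant}
Let $O$ be the $G_S$-orbit of a label that has a timestamp outside $S$. There are an index $i$ and a sign $s$ such that $a_i\notin S$ on $O$, and $s\,a_i(\lambda)<s\,a_i(\mu)$ implies $\lambda<\mu$ for all $\lambda,\mu\in O$.
\end{lemma}

\begin{proof}
List the distinct timestamps outside $S$ of each label in $O$ in increasing order. This identifies $O$ with a set $U\subseteq\Q^d$: the increasing tuples whose entries lie in prescribed intervals between consecutive points of $S\cup\{\pm\infty\}$. The set $U$ is convex and open in $\Q^d$.

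Call $y,y'\in U$ \emph{close} if the $d$ closed intervals with endpoints $y_j,y'_j$ are pairwise disjoint. Close pairs whose differences have the same sign pattern lie in one $G_S$-orbit, so they are ordered alike. Any segment in $U$ splits into equal steps between close points, each with the sign pattern of the whole segment. By transitivity, the order of arbitrary $y,y'\in U$ depends only on the sign pattern of $y'-y$. Thus there is a set $K\subseteq\Q^d$, membership in which depends only on signs, such that $y$ precedes $y'$ exactly when $y'-y\in K$.

Since $U$ is open and the order is linear, $K$ contains exactly one of $z$ and $-z$ for each $z\ne0$, and is closed under addition. So $K$ defines a linear order on all of $\Q^d$. Let $e_j$ be the unit vector on the $j$th axis that lies in $K$, and let $e_h$ be the largest of these vectors. For $j\ne h$, the vectors $e_h-e_j$, $e_h$ and $e_h+e_j$ lie in $K$. Hence so do $\delta e_h$ and $\delta e_h+\beta e_j$, for all $\delta>0$ and all $\beta$. Every vector with a positive coefficient on $e_h$ is a sum of such vectors, and therefore lies in $K$. Take for $i$ an index of the timestamp listed in position $h$, and for $s$ the sign of $e_h$.
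\end{proof}

\begin{lemma}
\label{lem:key}
There is a key $\kappa$ such that $\lambda<\mu$ if and only if $\kappa(\lambda)$ is lexicographically smaller than $\kappa(\mu)$.
\end{lemma}

\begin{proof}
We prove the following claim by induction on $m=k-|S|$. Let $X\subseteq\Lambda$ be $G_S$-invariant, and suppose that every label in $X$ has all points of $S$ among its timestamps. Then the labels of $X$ can be given lists $(c_0,s_1,i_1,c_1,\dots,s_m,i_m,c_m)$ that are constant on $G_S$-orbits, obey the sign condition, and induce $<$ on $X$. The lemma is the case $S=\emptyset$, $X=\Lambda$.

\emph{The first constant.} Write $\lambda\sim\mu$ if $g\lambda\le\mu\le g'\lambda$ for some $g,g'\in G_S$. This is an equivalence relation on $X$ whose classes are convex and $G_S$-invariant. The classes form a countable linear order. Embed it in $\Q$, and let $c_0$ be the image of the class of a label. For a singleton class, fill the rest of the list arbitrarily. A label fixed by $G_S$ forms a singleton class, which settles the case $m=0$.

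\emph{The first timestamp.} Let $Y$ be a class with several labels. Each of them has a timestamp outside $S$. Choose an orbit $O\subseteq Y$, and take $i$ and $s$ from Lemma~\ref{lem:dominant}. Then $s\,a_i$ is nondecreasing along $O$, and the values of $a_i$ on $O$ lie in one component $I$ of $\mathbb{R}\setminus S$. For $\mu\in Y$ define
\[
\theta(\mu)=s\cdot\sup\{\,s\,a_i(\lambda)\mid\lambda\in O,\ \lambda\le\mu\,\}.
\]
Since $\mu$ lies between two members of $O$, we have $\theta(\mu)\in I$. The function $s\theta$ is nondecreasing along $Y$. Each $g\in G_S$ extends to an increasing bijection of $\mathbb{R}$, and $\theta(g\mu)=g\theta(\mu)$. It follows that $\theta(\mu)$ is a timestamp of $\mu$: otherwise some $g\in G_S$ would fix $\mu$ and move $\theta(\mu)$. Put $s_1=s$, and let $i_1$ be the least index with $a_{i_1}(\mu)=\theta(\mu)$. This index is constant on $G_S$-orbits.

\emph{The rest of the list.} Fix a rational $a\in I$. The fibre $Y_a=\{\mu\in Y\mid\theta(\mu)=a\}$ satisfies the hypothesis of the claim for $S\cup\{a\}$, so its labels have lists by induction. For $\mu\in Y$, choose $g\in G_S$ with $g\theta(\mu)=a$, and continue the list of $\mu$ with that of $g\mu$. A $G_S$-orbit meets $Y_a$ in a single $G_{S\cup\{a\}}$-orbit. So the result does not depend on $g$ and is constant on $G_S$-orbits. The sign condition holds because $c_0$ determines $Y$, and with it $s_1$ and the fibre used.

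Labels in different classes are correctly ordered by $c_0$, and labels in different fibres of one class by $s\theta$. Two labels in the same fibre are moved into $Y_a$ by a common $g$. This preserves their order and, by the sign condition, the comparison of their keys. So they are correctly ordered as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a sound local protocol, Lemma~\ref{lem:invariant} gives an invariant admissible linear order on $\Lambda$. By Lemma~\ref{lem:key} a key induces this order, and the key is injective because the order is linear. Admissibility gives \CVrules{} in every execution.
\end{proof}

\subsection{Maximal Protocols}

For a key $\kappa$, let $P_\kappa$ consist of all labelled histories that satisfy \CVrules{} under $\prec_\kappa$. In $P_\kappa$, a read returns the version whose writer has the greatest key below the reader's key. This is the version selection rule of MVTO.

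\begin{corollary}[Maximal Protocols]
\label{cor:maximal}
Over fixed $Q$ and $k$, the sound local protocols that are maximal under inclusion are exactly the $P_\kappa$ with $\kappa$ injective. Every sound local protocol is contained in one of them. If $Q$ is finite, there are finitely many.
\end{corollary}

\begin{proof}
Each $P_\kappa$ is sound. It is local because key comparison is $G$-invariant and each read pair or triple concerns one item. Theorem~\ref{thm:main} gives the containment. Suppose that $P_\kappa\subseteq P_{\kappa'}$ for injective keys. Whenever $\kappa(\lambda)<\kappa(\mu)$, the history in which a transaction labelled $\mu$ reads from one labelled $\lambda$ lies in $P_\kappa$, so $\kappa'(\lambda)<\kappa'(\mu)$. The two linear orders therefore coincide, and $P_\kappa=P_{\kappa'}$. This proves maximality. For finite $Q$ there are finitely many types of pairs, and hence finitely many invariant orders.
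\end{proof}

\section{Deciding Soundness}
\label{sec:decide}

Theorem~\ref{thm:main} replaces a statement about all executions by a search for a key. We now determine the cost of this search and the limits of the method.

\subsection{Decidability Theorem}

\begin{definition}[Specification]
A \emph{specification} consists of integers $b$ and $k$, written in unary, and Boolean circuits $\varphi_1,\varphi_2,\varphi_3$. The modes are $Q=\{0,1\}^b$. The circuit $\varphi_j$ takes $j$ labels. It sees their modes and the outcomes of comparisons between their timestamps; $\varphi_2$ and $\varphi_3$ also see whether the first argument is $\bot$. A labelled history is an execution if $\varphi_1$ holds for each transaction in $T$, $\varphi_2$ for each read pair, and $\varphi_3$ for each read triple.
\end{definition}

A specification defines a local protocol. A pair of labels is in its signature exactly when it passes $\varphi_1$ and $\varphi_2$. A triple is in the signature exactly when its labels pass $\varphi_1$, its first two entries pass $\varphi_2$, and it passes $\varphi_3$. Indeed, each such tuple occurs in an execution with one item and one read.

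\begin{theorem}[Decidability]
\label{thm:decide}
Soundness of specifications is NEXPTIME-complete. For a sound specification, a key as in Theorem~\ref{thm:main} can be computed.
\end{theorem}

\begin{proof}[Proof of the upper bound]
The number of label types is $2^{O(b+k\log k)}$. Replacing each constant $c_j$ by its rank among the constants in position $j$ does not change the order, so we can guess a key in exponential time. The signature and the key order are both $G$-invariant. It therefore suffices to check admissibility on labels with timestamps in $\{1,\dots,3k\}$, which also takes exponential time. By Theorem~\ref{thm:main}, some guess succeeds exactly when the specification is sound. Trying all guesses computes a key.
\end{proof}

Our lower bounds share one gadget, a variant of Papadimitriou's polygraph reduction~\cite{Papa79}. A \emph{choice system} has a set of \emph{switches}, partitioned into \emph{groups} of two or three. It also has a symmetric irreflexive \emph{conflict} relation on switches, and a set of \emph{guards}, each attached to a switch. A \emph{solution} selects one switch from each group, with no two selected switches in conflict and no selected switch guarded.

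Order each group cyclically, and write $s^+$ for the successor of the switch $s$. The \emph{encoding} of the system has labels $A_s,B_s,C_s$ for each switch and a label $Z$ for each guard. Its signature consists of
\begin{itemize}
\item the triple $(A_s,B_s,C_s)$ and the pairs $(A_s,B_s)$ and $(C_s,B_{s^+})$, for each switch $s$;
\item the pair $(A_s,C_{s'})$, whenever $s$ and $s'$ conflict;
\item the pairs $(A_s,Z)$ and $(Z,C_s)$, for each guard $Z$ of $s$.
\end{itemize}
Its executions are the histories over these labels whose read pairs and triples all belong to this signature.

\begin{lemma}
\label{lem:gadget}
If a finite choice system has a solution, every execution of its encoding is serializable. Otherwise there is a non-serializable execution with one transaction per label.
\end{lemma}

\begin{proof}
Given a solution, list the labels in five parts: the $A_s$ of unselected switches; the guards; the $C_s$ of selected switches; the $A_s$ of selected switches; and the remaining labels, group by group. In a group with selected switch $s$, list $B_{s^+},C_{s^+},\dots$ in cyclic order, ending with $B_s$. Then $C_s<A_s$ for selected $s$, and $B_s<C_s$ for unselected $s$. In a conflict pair $(A_s,C_{s'})$, either $A_s$ is in the first part or $C_{s'}$ is in the last. The other pairs are ordered correctly by construction, so the order is admissible.

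Conversely, form the execution with one transaction per label and one data item per tuple of the signature. A serial order for it gives an admissible order. Call $s$ \emph{on} if $C_s<A_s$; otherwise $B_s<C_s$. A group with no switch on would give a cycle $B_s<C_s<B_{s^+}<\cdots<B_s$. Two conflicting switches that are on would give $C_s<A_s<C_{s'}<A_{s'}<C_s$. A guarded switch has $A_s<C_s$ and is not on. Selecting one switch that is on from each group yields a solution.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:decide}]
The \emph{colouring system} of a graph has a group $\{(v,1),(v,2),(v,3)\}$ for each vertex $v$, conflicts between $(u,c)$ and $(v,c)$ for adjacent $u,v$, and no guards. Its solutions are the proper $3$-colourings. If the graph is given by a circuit, the encoding is a specification of polynomial size with $k=0$. Deciding $3$-colourability of graphs given by circuits is NEXPTIME-complete~\cite{PY86}.
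\end{proof}

\subsection{Size of Counterexamples}

The decision procedure never constructs a non-serializable execution, and in general it could not afford to. Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$.

\begin{theorem}[Large Counterexamples]
\label{thm:tower}
For each $k\ge7$ there is an unsound specification with $k$ timestamps, $b=4$ and $O(k)$ gates in which every execution with $|T|\le\tow(k-7)/k$ is serializable.
\end{theorem}

\begin{proof}
The shift graph $H_j$ has the increasing rational $j$-tuples as vertices. It joins $(a_1,\dots,a_j)$ to $(a_2,\dots,a_{j+1})$ whenever $a_1<\dots<a_{j+1}$. The encoding of the colouring system of $H_k$ uses nine modes and $O(k)$ gates. By Ramsey's theorem, every $3$-colouring of the $k$-subsets of a large finite set is constant on the $k$-subsets of some $k+1$ points. So a finite subgraph of $H_k$ is not $3$-colourable, and the specification is unsound by Lemma~\ref{lem:gadget}.

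An execution of the stated size uses at most $\tow(k-7)$ timestamps. Restrict all $H_j$ to these. By Lemma~\ref{lem:gadget} it suffices to colour $H_k$ with three colours. We use two standard reductions (cf.~\cite{CV86,Linial}).
\begin{enumerate}
\item If $H_j$ has a proper colouring by $m$-bit strings, then $H_{j+1}$ has one with $2m$ colours. A vertex of $H_{j+1}$ has two windows of length $j$, with different colours. Colour it by the first position where these differ, together with the bit of the left window there.
\item If $H_j$ has a proper colouring with $m\ge4$ colours, then $H_{j+2}$ has one with $m-1$. Use the colour of the middle window unless it is $m$. In that case use the least colour absent from the two outer windows.
\end{enumerate}
The graph $H_1$ can be coloured with $2\,\tow(k-7)+4$ colours. Since $2\,\tow(i+1)+4\le2^{\tow(i)+2}$, the first reduction takes $2\,\tow(i+1)+4$ colours to $2\,\tow(i)+4$. After $k-7$ applications, $H_{k-6}$ has six colours. Three applications of the second reduction leave three colours on $H_k$.
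\end{proof}

\begin{remark}
The disjunction in \Vrule{} causes this growth. Suppose that the type of each triple prescribes which alternative must hold, as when versions are ordered by commit time. The constraints then form a $G$-invariant digraph on $\Lambda$. The pairs joined by a nonempty walk of length at most $\ell$ form a union of types, which grows with $\ell$ until it stabilizes. A shortest cycle therefore has length $2^{O(b+k\log k)}$.
\end{remark}

\subsection{Limits of Decidability}
\label{sec:limits}

Each of the two properties in Definition~\ref{def:local} has a natural weakening that destroys decidability.

\begin{theorem}[Undecidable Extensions]
\label{thm:limits}
Soundness of specifications becomes undecidable under either of the following changes:
\begin{enumerate}
\item circuits may also test whether $a=a'+1$ for two timestamps $a,a'$;
\item executions must also have pairwise distinct first timestamps over all of $T$.
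\end{enumerate}
\end{theorem}

\begin{proof}
(1) We reduce from halting of two-counter machines~\cite{Minsky}. A label $(q;z,a,a',n)$ represents state $q$ with counters $a-z$ and $a'-z$. Let $\varphi_3$ be false. Let $\varphi_2(\lambda,\mu)$ require equal $z$ and one of two conditions: $\mu$ represents the successor of $\lambda$ and has larger $n$, or $\lambda$ is halting and $\mu$ is the initial configuration. There are no read triples, so the protocol is unsound exactly when $\varphi_2$ has a cycle. A cycle must use the second condition, so one exists exactly when the machine halts.

(2) It is undecidable whether two context-free languages are disjoint~\cite{BPS}. Take grammars in Chomsky normal form, without the empty word, with disjoint nonterminals and start symbols $S_1,S_2$. For each grammar symbol $X$ and rationals $x<y$, introduce a propositional variable $X(x,y)$. For productions $W\to\sigma$ and $W\to XY$, and all $x<y<z$, take the clauses
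\[
\sigma(x,y)\Rightarrow W(x,y),\qquad
X(x,y)\wedge Y(y,z)\Rightarrow W(x,z),\qquad
\neg S_1(x,y)\vee\neg S_2(x,y).
\]
Form a choice system with a group $\{\text{true},\text{false}\}$ for each variable, and a group for each clause with one switch per literal. A literal conflicts with the switch that falsifies it. For each terminal $\sigma$ and $x<y$, attach a guard to the switch ``$\sigma(x,y)$ is false''. The encoding needs finitely many modes and three timestamps. Prepend a further timestamp, which must equal $x$ in the guard of $\sigma(x,y)$ and is ignored in all other labels.

Suppose that the languages are disjoint, and consider an execution. Regard each guard that occurs in it as an arc from $x$ to $y$ with letter $\sigma$. First timestamps are distinct, so at most one arc leaves each point, and there is at most one path from $x$ to $y$. Make $\sigma(x,y)$ true if its guard occurs. Make $W(x,y)$ true if a path from $x$ to $y$ spells a word derived from $W$. This satisfies all clauses. It thus solves the finite system formed by the timestamps and guards that occur, and the execution is serializable by Lemma~\ref{lem:gadget}.

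If both grammars generate $\sigma_1\cdots\sigma_n$, restrict the system to timestamps $1,\dots,n+1$ and to the guards of $\sigma_i(i,i+1)$. It has no solution. Lemma~\ref{lem:gadget} gives a non-serializable execution, in which the first timestamps can be chosen distinct.
\end{proof}

The second proof uses copies of a unique identifier as pointers and tests them for equality. For the certifiers considered next, global uniqueness turns out to be harmless.

\section{Protocol Verification}
\label{sec:verification}

Certifiers are often stated as conditions on dependency paths, with no metadata other than physical times. We show how to construct labels for such a certifier automatically, and then revisit SSN.

\subsection{Path Certifiers}
\label{sec:path}

\subsubsection{Protocol Model}

Let the first timestamp of a label be the commit time $\ct$. The \emph{dependency graph} has vertex set $T$. Each read pair $(u,v)$ with $u\ne t_0$ gives an edge $u\to v$ of kind wr. Each read triple $(u,v,w)$ gives an edge $w\to u$ of kind ww if $u\ne t_0$ and $\ct(w)<\ct(u)$, and an edge $v\to w$ of kind rw otherwise. This is the multi-version serialization graph~\cite{BG83} for the commit order, with $t_0$ removed. The \emph{letter} of an edge consists of its kind and the type of the pair of labels at its ends.

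\begin{definition}[Path Certifier]
A \emph{path certifier} consists of a specification, called its \emph{base}, and finitely many \emph{rules}. A rule is a nondeterministic finite automaton over letters, with one of two requirements:
\begin{itemize}
\item an \emph{inequality}: for fixed indices $i,j$, every accepted walk, from $u$ to $v$ say, has $a_i(u)<a_j(v)$;
\item a \emph{prohibition}: the dependency graph has no accepted walk.
\end{itemize}
Its executions are the executions of the base that obey all rules and in which no two transactions share a timestamp.
\end{definition}

The base describes the underlying visibility rule, such as reading committed data or reading a snapshot. Call an edge \emph{forward} if $\ct$ increases along it, and \emph{backward} otherwise. Within a batch, with $\mathit{atid}$ in the role of $\ct$, Aria prohibits a forward edge followed by a backward edge. The test of Serializable Snapshot Isolation~\cite{SSI} prohibits two consecutive rw edges between concurrent transactions. SSN's test requires $\ct(u)<\ct(v)$ for walks made of one forward edge and any number of backward edges.

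\subsubsection{Order Construction}

For each state $s$ of each rule's automaton, extend the label of $t$ by
\[
\pi_s(t)=\min\{\,a_j(v)\mid\text{some walk from $t$ to $v$ leads from $s$ to an accepting state}\,\}.
\]
Here $j$ is the rule's second index, or $1$ for a prohibition. The minimum of the empty set is $\infty$, which we record in an extra mode bit. We look for a key on these extended labels.

\subsubsection{Soundness}

\begin{theorem}[Path Certifiers]
\label{thm:path}
A path certifier is sound if and only if some key on the extended labels satisfies \CVrules{} in all its executions. This is decidable, and such a key can be computed when it exists.
\end{theorem}

\begin{proof}
We define a specification $P$ in which the $\pi_s$ are free fields of the label. It imposes the base, requires that no two transactions of one read pair or triple share a base timestamp, and imposes for each rule:
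\begin{enumerate}
\item $\pi_s(t)\le a_j(t)$ if $s$ is accepting;
\item $\pi_s(t)\le\pi_{s'}(t')$ if the letter of an edge $t\to t'$ leads from $s$ to $s'$;
\item if $s$ is initial, $a_i(t)<\pi_s(t)$ for an inequality, and $\pi_s(t)=\infty$ for a prohibition.
\end{enumerate}
Every edge comes from a read pair or triple, so this is a specification. Every execution of the certifier, with the values $\pi_s$ defined above, is an execution of $P$.

Conversely, take an execution of $P$. By (1), (2) and induction on the walk, $\pi_s(u)\le a_j(v)$ whenever a walk from $u$ to $v$ leads from $s$ to acceptance. By (3), all rules hold. Transactions in no common pair or triple may still share base timestamps. To separate them, number the transactions and add $m\varepsilon$ to all base timestamps of the $m$th. For small $\varepsilon>0$ this preserves all strict inequalities and all equalities within a transaction, and removes all ties between transactions. The base types of read pairs and triples do not change, so neither do the edges and their letters. The rules still hold because their inequalities are strict. We obtain an execution of the certifier with the same underlying history.

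Thus the certifier is sound exactly when $P$ is. Apply Theorems~\ref{thm:main} and~\ref{thm:decide} to $P$.
\end{proof}

\subsection{Serial Safety Net}
\label{sec:ssn}

\subsubsection{Protocol Model}

The automaton for SSN has two states. For the accepting state, $\pi_s(t)$ is the least commit time reachable from $t$ along backward edges, which is the value $\pi(t)$ of~\cite{SSN}. Eliminating the other field leaves a local protocol $P_{\mathrm{SSN}}$ with labels $(\ct,\pi)$, where $\pi\le\ct$. Commit times are distinct within each read pair and triple, and sources commit before their readers. A forward edge $u\to v$ requires $\ct(u)<\pi(v)$, and a backward edge $u\to v$ requires $\pi(u)\le\pi(v)$.

\subsubsection{Uniqueness of the Order}

Every edge increases the key $\rho=(\pi,-\ct)$ of~\cite{CV}, so $P_{\mathrm{SSN}}\subseteq P_\rho$. No other order on these labels would do.

\begin{proposition}
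\label{prop:ssn}
Every admissible order for $P_{\mathrm{SSN}}$ on the labels with $\pi\le\ct$ is the one induced by $\rho$. Hence every sound local protocol that contains $P_{\mathrm{SSN}}$ and uses only these labels is contained in $P_\rho$.
\end{proposition}

\begin{proof}
If $\ct(\lambda)<\pi(\mu)$, the signature contains $(\lambda,\mu)$. If $\ct(\mu)<\ct(\lambda)$ and $\pi(\lambda)\le\pi(\mu)$, it contains $(\bot,\lambda,\mu)$. Either tuple forces $\lambda<\mu$.

Now let $\rho(\lambda)<\rho(\mu)$. If $\pi(\lambda)=\pi(\mu)$, the second case applies. Otherwise let $\nu$ be the label with both fields equal to $\pi(\lambda)$. Then $\lambda=\nu$ or the second case gives $\lambda<\nu$, and the first case gives $\nu<\mu$. The last statement follows from Theorem~\ref{thm:main}.
\end{proof}

Asking only that each edge increase $\rho$ weakens the test on forward edges to $\pi(u)<\pi(v)$. This is the test of Extended SSN~\cite{ESSN}. Proposition~\ref{prop:ssn} shows that every further local relaxation on these labels must keep the same transaction order.

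\section{Commit Rate}
\label{sec:rate}

Completeness also yields performance bounds that hold whatever metadata a local protocol uses. We prove two, for the batch setting of Aria.

\subsection{Scheduler Model}

A \emph{batch} is a sequence $t_1,\dots,t_n$ of transactions that all read from $t_0$. For distinct transactions, write $u\to v$ if $u$ reads an item that $v$ writes. By Theorem~\ref{thm:cv}, a set of transactions is serializable exactly when this relation is acyclic on it. Overlapping writes alone impose no constraint, as observed for Aria in~\cite{CV}.

A \emph{scheduler} sees the read and write sets one transaction at a time, and irrevocably commits or aborts each before it sees the next. It may use randomness and unlimited computation. We call it \emph{local} if it gives each transaction, on commit, a label from a countable set, never changes that label, and keeps the committed history within one sound compositional protocol. Aria, SSN and Extended SSN give local schedulers. Lookahead and later changes of labels are outside this model. The \emph{commit rate} is the expected fraction of the batch that commits.

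Theorem~\ref{thm:main} with $k=0$ turns each label into one rational number. So every local scheduler in effect fixes a timestamp $\ts(t)$ when it commits $t$, such that
\begin{equation}
\label{eq:ts}
\ts(u)<\ts(v)\quad\text{whenever $u\to v$ and both commit.}
\end{equation}
The \emph{interval scheduler} commits $t$ whenever some value of $\ts(t)$ keeps \eqref{eq:ts} true, and picks such a value not used before. It needs two numbers per item: the largest timestamp of a committed reader and the smallest timestamp of a committed writer. This is the classical method of timestamp intervals~\cite{Bayer,Boksenbaum}.

\subsection{Uniform Workloads}

Suppose that each transaction reads each of $N$ items with probability $\alpha=r/N$ and writes each with probability $\alpha$, all independently. Put
\[
\Phi(y)=\int_0^y\frac{e^z}{1+z}\,dz .
\]

\begin{theorem}[Optimal Commit Rate]
\label{thm:rate}
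Let $n,r\to\infty$ with $nr^2/N\to d\in(0,\infty)$. Every local scheduler has commit rate at most $\Phi^{-1}(d)/d+o(1)$. The commit rate of the interval scheduler tends to $\Phi^{-1}(d)/d$.
\end{theorem}

\begin{proof}
Put $p=1-(1-\alpha)^r$. Then $np\to d$ and $n\alpha=O(1/r)$. Let $R_i$ and $W_i$ be the read and write sets of $t_i$, and define the error term
\[
\Delta=2\alpha\sum_{i=1}^n\Bigl(\bigl||R_i|-r\bigr|+\bigl||W_i|-r\bigr|
+\Bigl|R_i\cap\bigcup_{j\ne i}R_j\Bigr|+\Bigl|W_i\cap\bigcup_{j\ne i}W_j\Bigr|\Bigr).
\]
It does not depend on the scheduler, and $\E\Delta\le4\alpha n(\sqrt r+rn\alpha)=O(r^{-1/2})$.

\emph{One step.} Condition on everything that happens before a transaction $t$ arrives. List the committed transactions $u_1,\dots,u_m$ by nondecreasing timestamp. Let $E_j$ be the event that $t$ reads an item whose first writer in this list is $u_j$. Let $F_j$ be the event that $t$ writes an item whose last reader in this list is $u_j$. Call $t$ \emph{blocked} if $E_j$ and $F_{j'}$ hold for some $j\le j'$. In that case $u_{j'}\to t\to u_j$, so by \eqref{eq:ts} no local scheduler commits $t$. The interval scheduler commits every transaction that is not blocked.

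These $2m$ events are independent. An event that concerns $h$ items has probability $1-(1-\alpha)^h$, which differs from $p$ by at most $2\alpha|h-r|$ once $\alpha\le1/2$. The differences sum to at most $\Delta$. So, up to an error of at most $\Delta$, we may give each event probability $p$. Then no $E_j$ holds with probability $(1-p)^m$. For each $j$, the probability that $E_j$ is the first to hold and none of $F_j,\dots,F_m$ holds is $p(1-p)^m$. Hence $t$ is not blocked with conditional probability
\[
(1+mp)(1-p)^m+O(\Delta)=(1+mp)e^{-mp}+O(p+\Delta).
\]

\emph{The whole batch.} Let $M_i$ count the commits among $t_1,\dots,t_i$, and put $Y_i=\Phi(pM_i)$. When $M_i=m$, a commit increases $Y_i$ by $(1+O(p))\,pe^{mp}/(1+mp)$, uniformly in $m\le n$. The conditional expected increase per step is therefore at most $p(1+O(p+\Delta))$, and it has exactly this form for the interval scheduler. Summing gives $\E Y_n\le d+o(1)$. The function $\Phi$ is increasing and convex on $[0,\infty)$, so $\Phi(p\,\E M_n)\le d+o(1)$. This is the upper bound.

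For the interval scheduler, the conditional expected increases sum to $d+o(1)+O(\Delta)$. The difference between $Y_n$ and this sum is a martingale with increments $O(p)$, so its variance is $O(np^2)=o(1)$. Thus $Y_n\to d$ in probability. The bounded variable $M_n/n$ then tends to $\Phi^{-1}(d)/d$ in probability and in expectation.
\end{proof}

Since $\Phi(y)=y+y^3/6+O(y^4)$, the least limiting abort rate is $d^2/6+O(d^3)$ for small $d$. It is positive for every $d$, and is about $9.4\%$ at $d=1$.

Two comparisons put this in context. Aria, without its unique-write constraint, aborts $t_i$ when it has edges both to and from earlier transactions of the batch. These two events are independent, each with probability $1-e^{-di/n}+o(1)$. Aria's limiting abort rate is thus $d^{-1}\int_0^d(1-e^{-z})^2\,dz=d^2/3+O(d^3)$, twice the optimum to leading order.

On the other side, a scheduler that maintains the graph and aborts only on a cycle makes at most one abort per cycle of the batch. The expected number of cycles is at most $\sum_{\ell\ge2}(nr^2/N)^\ell$, which is bounded for $d<1$. In this range graph testing aborts $O(1)$ transactions in expectation, and every local scheduler aborts $\Omega(n)$.

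\subsection{Worst-Case Workloads}

Graph testing commits every transaction of a serializable batch. Local schedulers can lose almost all of them, even when the batch is fixed before their random choices.

\begin{theorem}[Worst-Case Commit Rate]
\label{thm:worst}
Let $n=2^m$ with $m\ge2$. For every local scheduler there is a serializable batch of size $n$ on which the expected number of commits is at most $16m^2+4m+4$.
\end{theorem}

\begin{proof}
We define a random serializable batch, independently of the scheduler, and bound the average number of commits.

\emph{Construction.} For $\ell=1,\dots,m$, divide the batch into consecutive \emph{blocks} of length $2^\ell$. A block is processed just after the decision on its last transaction, shorter blocks first. Each unmarked transaction in the block is then independently marked \emph{left} with probability $1/(2m)$, marked \emph{right} with probability $1/(2m)$, and otherwise stays unmarked. Marks are permanent.

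For $i<j$ there are two items $x_{ij}$ and $y_{ij}$. Transaction $t_i$ always reads $x_{ij}$ and writes $y_{ij}$. If $t_i$ is marked left before $t_j$ arrives, then $t_j$ writes $x_{ij}$, giving $t_i\to t_j$. If it is marked right by then, $t_j$ reads $y_{ij}$, giving $t_j\to t_i$. Read and write sets thus reveal nothing about future marks. The batch is serializable: list the left transactions in arrival order, then the unmarked ones, then the right ones in reverse arrival order.

\emph{Analysis.} Call a block \emph{risky} if it contains two committed unmarked transactions when it is processed. Choose two such transactions $u,v$ with $\ts(u)\le\ts(v)$. With conditional probability $1/(4m^2)$, $u$ is marked right and $v$ left. Every later $t$ then has $v\to t\to u$, and by \eqref{eq:ts} nothing commits again. So the expected number of risky blocks processed before the last commit is at most $4m^2$.

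Let $K$ be the set of committed transactions that are never marked. If $K$ is nonempty, exactly $|K|-1$ blocks have members of $K$ in both halves, and all these blocks are risky. At most $m$ of them contain the last committed transaction, and the others are processed before it arrives. Hence $\E|K|\le4m^2+m+1$. Each transaction lies in $m$ blocks, all processed after its commit decision. A committed transaction therefore belongs to $K$ with conditional probability $(1-1/m)^m\ge1/4$, and the bound follows.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Explicit Orders and Locality}

Our starting point is the work of Hoshino et al.~\cite{CV}, which contributes \CVrules{} and the explicit orders for SSN and Aria. Their term ``completeness'' refers to a protocol that can realize every serializable history; ours refers to the proof method.

The closest earlier notion to compositionality is Weihl's local atomicity~\cite{Weihl}. Weihl gives three per-object conditions, for arbitrary data types, and proves that none can be weakened. Corollary~\ref{cor:maximal} lists all conditions that cannot be weakened in our read/write model, for every choice of $Q$ and $k$. Raz~\cite{Raz} shows that commitment ordering is necessary for autonomous resource managers, and serialization functions serve as explicit orders in multidatabases~\cite{BGS}. Kung and Papadimitriou~\cite{KP79} relate the optimality of a scheduler to the information available to it. To our knowledge, no earlier result derives the form of the order from the soundness of an arbitrary local protocol.

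\subsection{Formal and Automated Verification}

Conflict serializability is decidable for finite-state implementations, with boundedly~\cite{AMP} or unboundedly many threads~\cite{BEEH}. Guerraoui et al.~\cite{GHJS} reduce the verification of transactional memories that meet structural assumptions to two threads and two variables. Amir et al.~\cite{Amir} decide serializability for a language of concurrent network programs. Nagar and Jagannathan~\cite{NJ} use short dependency paths as a sufficient test for transactional programs.

Theorem~\ref{thm:decide} concerns abstract protocol models rather than programs. It allows unboundedly many items and timestamp values, and does not fix a version order. Theorem~\ref{thm:tower} shows that in this setting no elementary bound on the size of executions makes bounded checking complete.

\subsection{Invariant Orders}

Klin et al.~\cite{KKOT} decide infinite, definable constraint satisfaction problems by passing to order-invariant solutions. Lemma~\ref{lem:invariant} and the upper bound in Theorem~\ref{thm:decide} use their method; Lemma~\ref{lem:finite} is what makes it applicable to protocols. For a single label type, Lemma~\ref{lem:key} is the classical description of canonical orders on $k$-sets, due to Leeb and to Ne\v{s}et\v{r}il et al.~\cite{NPRV} (see also~\cite{Reiher}). Ramakrishnan~\cite{Rama} gives related lexicographic embeddings for orders definable in o-minimal structures. Ben-Amram's ranking functions for monotonicity constraints~\cite{BenAmram} are an analogue for termination, where the disjunction of \Vrule{} has no counterpart. The second part of Theorem~\ref{thm:limits} is in the spirit of undecidability results for Datalog with functional dependencies~\cite{AH}.

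\subsection{Commit Rates}

Extended SSN~\cite{ESSN} and Lantern~\cite{Lantern} recover commits that earlier certifiers lose, and measure the gain experimentally. Timestamp intervals date from~\cite{Bayer,Boksenbaum}. Section~\ref{sec:rate} contributes bounds that hold for all local schedulers, and a proof that the interval method meets the bound on the uniform workload.

\section{Conclusion}
\label{sec:conclusion}

Every sound compositional, comparison-based protocol satisfies \CVrules{} under a lexicographic key on its own labels. For per-read specifications and path certifiers, the search for this key is a decision procedure. The same theorem identifies the maximal local protocols and bounds the commit rate of online batch schedulers with fixed labels.

Several questions remain. We do not know whether the bound of Theorem~\ref{thm:worst} is tight, or what the optimal commit rate is for short transactions and skewed accesses. The gap to graph testing also raises a design question: how much of it can be recovered by changing a few labels after commit?

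\begin{thebibliography}{99}
\small

\bibitem{AH} S. Abiteboul and R. Hull. Data functions, Datalog and negation. In \emph{SIGMOD}, 1988.

\bibitem{AMP} R. Alur, K. McMillan, and D. Peled. Model-checking of correctness conditions for concurrent objects. \emph{Information and Computation}, 160, 2000.

\bibitem{Amir} G. Amir, M. Barbone, N. Amat, and J. Jacobs. Deciding serializability in network systems. arXiv:2601.02251, 2026.

\bibitem{BPS} Y. Bar-Hillel, M. Perles, and E. Shamir. On formal properties of simple phrase structure grammars. \emph{Zeitschrift f\"ur Phonetik, Sprachwissenschaft und Kommunikationsforschung}, 14, 1961.

\bibitem{Bayer} R. Bayer, K. Elhardt, J. Heigert, and A. Reiser. Dynamic timestamp allocation for transactions in database systems. In \emph{Distributed Data Bases}, 1982.

\bibitem{BenAmram} A. M. Ben-Amram. Size-change termination, monotonicity constraints and ranking functions. \emph{Logical Methods in Computer Science}, 6(3), 2010.

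\bibitem{BG83} P. A. Bernstein and N. Goodman. Multiversion concurrency control: theory and algorithms. \emph{ACM TODS}, 8(4), 1983.

\bibitem{Boksenbaum} C. Boksenbaum, M. Cart, J. Ferri\'e, and J.-F. Pons. Concurrent certifications by intervals of timestamps in distributed database systems. \emph{IEEE Transactions on Software Engineering}, 13(4), 1987.

\bibitem{BEEH} A. Bouajjani, M. Emmi, C. Enea, and J. Hamza. Verifying concurrent programs against sequential specifications. In \emph{ESOP}, 2013.

\bibitem{BGS} Y. Breitbart, H. Garcia-Molina, and A. Silberschatz. Overview of multidatabase transaction management. \emph{VLDB Journal}, 1(2), 1992.

\bibitem{SSI} M. J. Cahill, U. R\"ohm, and A. D. Fekete. Serializable isolation for snapshot databases. \emph{ACM TODS}, 34(4), 2009.

\bibitem{CV86} R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control}, 70(1), 1986.

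\bibitem{GHJS} R. Guerraoui, T. A. Henzinger, B. Jobstmann, and V. Singh. Model checking transactional memories. In \emph{PLDI}, 2008.

\bibitem{CV} T. Hoshino, S. Mitsunari, T. Kambayashi, R. Kurosawa, and S. Nakazono. CV-Rules: Serializability verification of concurrency control protocols via explicit transaction ordering. arXiv preprint, June 2026.

\bibitem{ESSN} A. Kitazawa, C. Ito, Y. Yoshida, and T. Shioi. Extended Serial Safety Net: A refined serializability criterion for multiversion concurrency control. arXiv:2511.22956, 2025.

\bibitem{KKOT} B. Klin, E. Kopczy\'nski, J. Ochremiak, and S. Toru\'nczyk. Locally finite constraint satisfaction problems. In \emph{LICS}, 2015.

\bibitem{KP79} H. T. Kung and C. H. Papadimitriou. An optimality theory of concurrency control for databases. In \emph{SIGMOD}, 1979.

\bibitem{Lantern} D. Li, G. Wang, T. Guan, and M. Wan. Lantern: Finding committable transactions via back-propagation on DAGs. arXiv:2609.03315, 2026.

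\bibitem{Linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 21(1), 1992.

\bibitem{Aria} Y. Lu, X. Yu, L. Cao, and S. Madden. Aria: A fast and practical deterministic OLTP database. \emph{PVLDB}, 13, 2020.

\bibitem{Minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{NJ} K. Nagar and S. Jagannathan. Automated detection of serializability violations under weak consistency. In \emph{CONCUR}, 2018. arXiv:1806.08416.

\bibitem{NPRV} J. Ne\v{s}et\v{r}il, H. J. Pr\"omel, V. R\"odl, and B. Voigt. Canonizing ordering theorems for Hales Jewett structures. \emph{Journal of Combinatorial Theory, Series A}, 40, 1985.

\bibitem{Papa79} C. H. Papadimitriou. The serializability of concurrent database updates. \emph{Journal of the ACM}, 26(4), 1979.

\bibitem{PY86} C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71(3), 1986.

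\bibitem{Rama} J. Ramakrishnan. Definable linear orders definably embed into lexicographic orders in o-minimal structures. \emph{Proceedings of the AMS}, 141, 2013.

\bibitem{Raz} Y. Raz. The principle of commitment ordering. In \emph{VLDB}, 1992.

\bibitem{Reiher} C. Reiher, V. R\"odl, M. Sales, K. Sames, and M. Schacht. On quantitative aspects of a canonisation theorem for edge-orderings. arXiv:2012.09256, 2020.

\bibitem{SSN} T. Wang, R. Johnson, A. Fekete, and I. Pandis. Efficiently making (almost) any concurrency control mechanism serializable. \emph{VLDB Journal}, 26(4), 2017.

\bibitem{Weihl} W. E. Weihl. Local atomicity properties: Modular concurrency control for abstract data types. \emph{ACM TOPLAS}, 11(2), 1989.

\end{thebibliography}

\end{document}
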